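# Minimax Byzantine-Robust Reinforcement Learning under Arbitrary Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online reinforcement learning when an adversary controls $f$ agents and also decides which agents participate in each round. The Byzantine agents may outnumber the others and may report any amount of fake data. Consider a tabular MDP with $S$ states, $A$ actions and horizon $H$, in which the good agents play at most $T$ episodes in total. We give a protocol whose regret, for large $T$, is
$$\tilde O\Big(H\sqrt{\big(SAH+f\sqrt{SAH}\big)\,T}\Big).$$
We prove a matching lower bound when $A\le SH$ and $H\gtrsim\log S$. Up to $\sqrt{SAH}$ Byzantine agents therefore cost only logarithmic factors, even if they supply almost all of the data. The main tool is Betting-Clique, a forecaster that reconciles the agents' confidence intervals without an honest majority.

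## 1 Introduction

Chen, Zhang, Zhang, Wang and Zhu (2022) studied reinforcement learning (RL) with $m$ agents, an $\alpha$-fraction of which are Byzantine. They stressed that fake data can come in any size, and designed the estimator Weighted-Clique for uneven batches. Their online algorithm has regret $\tilde O((1+\alpha\sqrt m)H^2S\sqrt{AmK})$ over $K$ episodes per agent. Its analysis, however, relies on making the batches even: every good agent plays in every episode, all use the same policy, and $\alpha<1/3$.

A server that learns from users or devices cannot enforce this. A few good agents may do most of the work while the Byzantine agents claim to do far more. Clipping large batches then discards most of the genuine data, and the active good agents can lose every vote. This raises the following question:

> *What does a Byzantine agent cost when the adversary also decides who participates, when, and how often?*

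With $D=SAH$, the answer is that each Byzantine agent costs as much as $\sqrt D$ additional state-action-step triples. The contributions are:

1. **A forecaster for untruthful streams.** With $n$ agents, the forecasts of Betting-Clique miss the good agents' confidence intervals by a total squared distance of $O(n)$. The bound depends neither on $D$ nor on the amount of fake data.
2. **An optimal protocol.** A group of $\sqrt D$ agents, any number of them Byzantine, can match the optimal regret of a single learner. This yields regret $\tilde O(H\sqrt{(D+f\sqrt D)T})$ for any number of agents.
3. **Lower bounds.** The rate is tight in $S,A,H,f$ and $T$, up to logarithms, in the range stated above. The Byzantine set must be fixed in advance: if it can grow during the interaction, regret $\Omega(H\sqrt{fDT})$ is unavoidable.

The results are statistical. The protocol takes exponential time and communicates after every episode.

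## 2 Related Work

**Byzantine-robust RL and bandits:** The closest work is Chen et al. (2022). Jadbabaie et al. (2022) and Mitra et al. (2022) treat linear bandits. Maity and Mitra (2026a,b) study federated Q-learning from a generative model or fixed behavior policies, with nearly matching upper and lower bounds. These guarantees assume equally active agents and an honest majority. Corruption-robust RL (Lykouris et al., 2021) pays for each corrupted episode, and in our model there is no limit on their number.

**Asynchronous collaboration:** He et al. (2022) and Min et al. (2023) allow arbitrary participation when all agents are honest. We know of no earlier minimax result for MDPs that combines arbitrary participation with Byzantine agents.

**Collaboration without trust:** Awerbuch et al. (2004), Awerbuch and Kleinberg (2008) and Vial et al. (2021) study search and bandit problems with dishonest peers. Christiano (2016) handles a dishonest majority in prediction with expert advice, using specialists (Freund et al., 1997). We borrow the idea that a hypothesis about who is honest abstains on the other agents' rounds.

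**Techniques:** Balanced bets come from defensive forecasting (Vovk et al., 2005). We also use inverse gap weighting (Abe and Long, 1999; Foster et al., 2021), log-barrier coverage designs (Zhang et al., 2022), $1/N$ exploration bonuses (Ménard et al., 2021) and an EXP4-style update (Auer et al., 2002). The lower bounds combine an MDP in the style of Domingues et al. (2021) with a sequential form of the mixture argument for Huber contamination (Chen, Gao and Ren, 2018).

## 3 Robust Forecasting from Untruthful Streams

Throughout, $C$ and $c$ are absolute constants whose values may change. Products and inequalities between vectors are coordinatewise.

**Definition 3.1 (Forecasting from streams).** Each element $x$ of a set $X$ of size $D$ has an unknown outcome distribution $p(x)$. There are $n\le D$ agents, and a fixed unknown set $\mathcal G$ of them is good.

- Each round produces at most $M$ episodes. An episode is a sequence $(x_1,o_1,\dots,x_H,o_H)$ reported by one agent.
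- When the good episodes are read one after another, each $o_h$ has law $p(x_h)$ given everything before it. There are at most $T$ good episodes. The other episodes are arbitrary.
- Agent $j$ has a *score* $y_j(x,o)\in[-H,H]$. For good $j$ the score is fixed in advance. Under $p(x)$ it has variance at most $1$ and mean $\theta_j(x)\in[-\beta,\beta]$, where $\beta=1/(MH^2)$.

Before seeing the outcomes of a round, the learner *marks* some of its episodes. It announces a forecast $\hat\theta_j$ for each agent with a marked episode.

Fix $\iota\ge\log(2DT)$. For $J\subseteq[n]$, let $N_J(x)$ count the outcomes at $x$ reported by agents of $J$ in earlier rounds. Average $y_j$ over these outcomes and clip the result to $[-\beta,\beta]$, using $0$ if there are none. Let $I_{j,J}(x)$ be the interval with this center and radius
$$w(N_J(x)),\qquad w(N)=C\sqrt{\iota/(M+N)}.$$
If $J$ is the good set, then $\theta_j(x)$ should lie in
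$$\bar I_{j,J}(x)=[-\beta,\beta]\cap I_{j,J}(x)\cap\bigcap_{i\in J}I_{j,\{i\}}(x).$$
We replace an empty intersection by $[-\beta,\beta]$.

Weighted-Clique selects the largest set of agents whose intervals intersect. Without an honest majority, size is no evidence. We instead let every set bet on new outcomes.

**Algorithm 1: Betting-Clique**

1. Give every $J\subseteq[n]$ the wealth $\omega(J)=1$.
2. For a candidate forecast $\hat\theta_j(x)$, let $g_{j,J}(x)$ be its projection onto $\bar I_{j,J}(x)$ minus $\hat\theta_j(x)$. Choose $\hat\theta_j(x)\in[-\beta,\beta]$ so that
$$\sum_{J\ni j}\omega(J)\,g_{j,J}(x)=0.$$
A solution exists by the intermediate value theorem.
3. After the round, multiply $\omega(J)$ by $1+Z_J/20$, where
$$Z_J=\sum_{\substack{\text{marked episodes}\\ \text{of agents } j\in J}}\ \sum_{h=1}^H g_{j,J}(x_h)\big(y_j(x_h,o_h)-\hat\theta_j(x_h)\big).$$

Call a round *valid* if, at its start, $\theta_j(x)$ lies in $I_{j,\mathcal G}(x)$ and in $I_{j,\{i\}}(x)$ for all $i,j\in\mathcal G$ and all $x$.

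**Theorem 3.2.** With probability at least $1-1/T$, all rounds are valid. Moreover,
$$\mathbb E\sum\ \sum_{h=1}^H g_{j,\mathcal G}(x_h)^2\le 40(n+1),$$
where the outer sum is over marked good episodes in valid rounds, and $j$ is the episode's agent.

**Remark 3.3 (Why intervals).** The total squared error of the forecasts can be of order $D$. The theorem separates out the part caused by not knowing whom to trust, and that part is only $O(n)$.

## 4 Byzantine-Robust Learning with Arbitrary Participation

The MDP has $S$ states, $A$ actions, horizon $H$, step-dependent transitions, rewards in $[0,1]$ and a fixed initial state. Let $X$ be the set of triples $x=(h,s,a)$, so $D=SAH$. The server can randomly round rewards to $\{0,1\}$ without changing any value, so we take rewards to be binary. The outcome at $x$ is $o=(r,s')$, with law $p(x)$.

Policies are deterministic and Markov. We write $d^\pi(x)$ for the probability that $\pi$ visits $x$, $V_h^\pi$ for its value functions, and $V^\pi$ for its initial value. Fix an optimal policy $\pi^*$, and write $V^*$ and $V_h^*$ for the optimal values.

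**Definition 4.1 (Arbitrary participation).** There are $m$ agents. A set $\mathcal B$ of at most $f$ bad agents is fixed before the interaction. The adversary knows the MDP, the protocol and the whole past, including the server's past coins. In each round:

1. The adversary lists at most $M\le m$ requests, each naming an agent. Repetitions are allowed.
2. The server answers every request with a policy.
3. Good agents run their policies in independent episodes and report the trajectories. Bad agents report arbitrary trajectories.

The interaction has finitely many rounds and at most $T$ good episodes. The number of bad episodes is unrestricted. The server knows $S,A,H,m,f,M,T$. Its performance is measured by
$$\operatorname{Regret}=\sum_{\text{good episodes } e}\big(V^*-V^{\pi_e}\big).$$

Listing every agent in every round gives the schedule of Chen et al. (2022). Taking $M=1$ gives the usual asynchronous schedule. From now on $\iota=\log(2mDT)$ and $1\le f\le m$.

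## 5 Byzantine-Robust Online RL

### 5.1 A group of $\sqrt D$ agents

Let $n=\lceil\sqrt D\rceil$. Each agent first learns alone, at lower-order cost, until policy values are nearly linear in the remaining uncertainty.

**Lemma 5.1 (Warm start).** There is a single-agent procedure that outputs a nonempty policy set $\Pi$, numbers $c^\pi$, vectors $\phi^\pi\in[0,1]^X$, a positive vector $\sigma$ and a score $y$. On any input,
$$|y|\le H,\qquad 1\le\sigma^2\le2H^2,\qquad\langle\phi^\pi,\sigma^2\rangle\le65H^2 .$$
On genuine episodes, the following hold with probability at least $1-(DT)^{-2}$. The procedure has regret at most $\operatorname{poly}(D,M,\iota)\,T^{1/3}$. The set $\Pi$ contains $\pi^*$. The score satisfies Definition 3.1, with mean $\theta$. Finally, for all $\pi\in\Pi$,
$$|V^\pi-c^\pi-\langle\phi^\pi,\sigma\theta\rangle|\le T^{-1/2},\qquad\phi^\pi\le4d^\pi,\qquad\phi^\pi\sigma^2\le u^\pi .$$
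Here $u^\pi$ depends only on the MDP and $\pi$, and $\|u^\pi\|_1\le65H^2$.

Call $x$ *heavy* for $\pi$ if $\phi^\pi(x)\sigma(x)^2\ge H^2/n$, and *light* otherwise. A policy has at most $65n$ heavy triples, and each has $\phi^\pi(x)\ge1/(2n)$. Let $\bar\phi^\pi$ be $\phi^\pi$ restricted to its heavy triples.

Given nonnegative vectors $z^\pi$ and positive weights $a(x)$, a *design* is a distribution $q$ on policies whose mean $\mu=\mathbb E_q z^\pi$ satisfies
$$\sum_x a(x)\frac{z^\pi(x)}{\mu(x)}\le\sum_x a(x)\quad\text{for every }\pi.\tag{1}$$
Here $0/0=0$. Designs always exist (Appendix F).

The group protocol rests on four ideas.

1. **Pooling on light triples.** Ordinary exploration exposes a forecast error on light triples with a slowdown of at most $D/n$.
2. **Sticky runs.** An agent repeats each policy a heavy-tailed random number of times. On every heavy triple, some single good agent then holds about as much data as ordinary exploration would give the entire group.
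3. **Audits.** Each agent tries the policy on which a random colleague's data most contradict its forecast. This exposes errors on heavy triples with a slowdown of at most $n$.
4. **Helping.** The adversary can stop scheduling an agent in the middle of a useful run. Each unfinished run therefore raises everyone's exploration of its heavy triples.

Theorem 3.2 bounds the total error by $O(n)$. The two slowdowns thus cost $D$ and $n^2$, which explains the choice of $n$.

**Algorithm 2: Sticky-Audit$(\Delta)$**

Each agent begins with its own warm start. During the warm start, all of its requests in a round receive the same policy, and only the first report is used. Only later episodes are passed to Algorithm 1.

After that, requests are served in order. If agent $j$ has an open run, the server sends that run's policy. Otherwise the server makes a *decision*, using the warm start and forecast of agent $j$:

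1. For $\pi\in\Pi$, set $\hat V(\pi)=c^\pi+\langle\phi^\pi,\sigma\hat\theta\rangle$. Let $\hat\pi$ maximize $\hat V$, and put
$$\lambda(\pi)=\frac{\Delta}{\Delta+\hat V(\hat\pi)-\hat V(\pi)}.$$
2. Let $q_1$ be a design for the vectors $\lambda(\pi)\phi^\pi$ with unit weights.
3. Let $q_2$ be a design for the vectors $\lambda(\pi)\bar\phi^\pi$ with weights
$$a(x)=1+\#\{\text{open runs for which $x$ is heavy}\}.$$
Heaviness for a run is judged by its own agent's warm start.
4. Let $e_i(x)$ be the distance from $\hat\theta(x)$ to $I_{j,\{i\}}(x)$. Let $\pi^i$ maximize $\lambda(\pi)\langle\phi^\pi,e_i^2\rangle$. Let $q_3$ be the law of $\pi^i$ for a uniform $i\in[n]$.
5. Draw $\pi\sim(q_1+q_2+q_3)/3$. With probability $1-\lambda(\pi)$, replace it by $\hat\pi$.
6. Independently draw $\ell\in[\ell_{\max}]$ with $\mathbb P(\ell\ge k)=1/k$, where $\ell_{\max}=\lceil e^{C\iota}\rceil$. Open a run that gives $\pi$ to this request and to the next $\ell-1$ requests of agent $j$. Mark only this first episode.

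A run closes when its last episode is handed out.

**Theorem 5.2 (One group).** Run Algorithm 2 with $\Delta\ge T^{-1/2}$ on $n$ agents, any fixed subset of which is bad. If $T'\le T$ is the number of good episodes, then
$$\mathbb E[\operatorname{Regret}]\le C\iota\Big(\Delta\,\mathbb E T'+\frac{H^2D\iota^3}{\Delta}\Big)+\operatorname{poly}(D,M,\iota)\,T^{1/3}.$$

### 5.2 Any number of agents

We merge the $m$ agents into $20f$ virtual agents. A virtual agent that contains a bad agent can mislead its good members. We therefore use several independent mergings and learn how to route requests among them.

**Algorithm 3: Byzan-Audit**

1. Let $L=\lceil60\iota\rceil$. Draw independent uniform maps $\chi_1,\dots,\chi_L:[m]\to[20f]$.
2. For each $l\in[L]$, create a *copy* with $20f$ virtual agents. Split them into $Q=\lceil20f/n\rceil$ groups of size $n$, padding with idle agents. Each group runs Algorithm 2 with $\Delta=H\sqrt{QD\iota^3/T}$.
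3. For $B\subseteq[m]$, let $\mathcal C_B(j)=\{l:\chi_l(j)\notin\chi_l(B)\}$. Call $B$ *admissible* if $|B|\le f$ and $|\mathcal C_B(j)|\ge0.9L$ for all $j\notin B$. The empty set is admissible. Give each admissible set the weight $v(B)=1$.
4. For a request $e$ of agent $j$, let $\nu$ be proportional to $v$ on the admissible sets $B\not\ni j$. Call $l$ *popular* if $\nu(l\in\mathcal C_B(j))\ge1/2$. Let $p_B$ be uniform on the popular elements of $\mathcal C_B(j)$, and put $\bar p=\mathbb E_\nu p_B$.
5. Independently draw $l\sim\bar p$. Pass the request to virtual agent $\chi_l(j)$ of copy $l$. Put $\rho_{B,e}=p_B(l)/\bar p(l)$.
6. After the round, multiply $v(B)$ by $1+\eta\sum_e(\rho_{B,e}-1)R_e$. The sum is over requests of agents outside $B$, and $R_e$ is the reported return divided by $H$. The step size is $\eta=\min\{1/(24M),\sqrt{f\iota/T}\}$.

**Theorem 5.3 (Regret bound).** Under Definition 4.1, Algorithm 3 satisfies
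$$\mathbb E[\operatorname{Regret}]\le C\iota^{7/2}H\sqrt{\big(D+f\sqrt D\big)T}+f\cdot\operatorname{poly}(D,M,\iota)\,T^{1/3}.$$

**Remark 5.4 (Free Byzantine agents).** For $f\le\sqrt{SAH}$ the leading term is $\tilde O(\sqrt{H^3SAT})$. This is the optimal regret of one learner who receives all good episodes and no fake ones.

**Remark 5.5 (The synchronous schedule).** With $f=\alpha m$ and $T=mK$, the leading term is
$$\tilde O\big(\sqrt{H^3SAmK}+\sqrt\alpha\,mH(SAH)^{1/4}\sqrt K\big).$$
For constant $\alpha$, this reduces the coefficient of $m\sqrt K$ in Chen et al. (2022) from $H^2S\sqrt A$ to $H(SAH)^{1/4}$. Up to logarithms, it is at most their bound whenever $\alpha\ge1/(SH\sqrt D)$. For smaller $\alpha$ their bound can be better. Our optimality claim concerns the worst schedule.

## 6 Lower Bounds

In this section, assume $S\ge16$, $A\ge2$, $H\ge6\log_2S$ and $T\ge CfD\log(2fD)$.

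**Theorem 6.1.** For every protocol there are an MDP and an adversary with
$$\mathbb E[\operatorname{Regret}]\ge cH\sqrt{DT}+\frac{cH}{\log(2f)}\sqrt{f\min\{SH,\sqrt D\}\,T}.$$

**Theorem 6.2 (Adaptive corruption).** Suppose the adversary may corrupt agents between rounds, up to $f$ in total. Then every protocol has worst-case expected regret at least $cH\sqrt{fDT}$, even counting only agents that are never corrupted.

**Remark 6.3 (Minimax regret).** If $A\le SH$, then $\sqrt D\le SH$. For $T\ge\operatorname{poly}(D,M,f,\iota)$, Theorems 5.3 and 6.1 then show that the minimax regret is
$$\tilde\Theta\Big(H\sqrt{\big(SAH+f\sqrt{SAH}\big)T}\Big).$$

## 7 Conclusion

We have determined the minimax regret of Byzantine-robust tabular RL when the adversary controls participation. Three questions remain. (1) Can $\sqrt D$ be replaced by $SH$ in the upper bound when $A>SH$? (2) What regret is achievable in polynomial time or with few communication rounds? (3) What changes if the adversary also chooses the initial states?

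## A Proof of Theorem 3.2

**Validity.** Fix a good agent $j$, a point $x$, and a set $J$ that is either $\mathcal G$ or a good singleton. Listed in order of arrival, the centered scores of the outcomes reported by $J$ at $x$ are martingale differences. They are bounded by $2H$ and have conditional variance at most $1$.

By (F1) and a union bound, with probability at least $1-1/T$ every such average of $N$ outcomes has error at most $C(\sqrt{\iota/N}+H\iota/N)$. Clipping does not increase the error and also bounds it by $2\beta$. If $N\le M$, then $2\beta\le w(N)$. If $N>M$, we use
$$\min\{2\beta,CH\iota/N\}\le C\sqrt{\beta H\iota/N}\le C\sqrt{\iota/N}.$$
In both cases the error is at most $w(N)$.

**Wealth.** We have $|g_{j,J}|\le2\beta$, so $|Z_J|\le MH\cdot2\beta\cdot2H=4$. All wealths therefore stay positive. Step 2 gives $\sum_J\omega(J)Z_J=0$ for every possible report. The total wealth stays equal to $2^n$, and hence
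$$\sum_{\text{rounds}}\log(1+Z_{\mathcal G}/20)\le n.\tag{2}$$
Bad episodes do not enter $Z_{\mathcal G}$.

Condition on the start of a valid round, and write $g=g_{j,\mathcal G}$. Decompose $Z_{\mathcal G}=Y+Y'$, where
$$Y=\sum g\,(\theta_j-\hat\theta_j),\qquad Y'=\sum g\,(y_j-\theta_j).$$
Both sums run over the steps of the marked good episodes.

Since $\theta_j\in\bar I_{j,\mathcal G}$, each term of $Y$ is at least $g^2$. Also $0\le Y\le4$. The terms of $Y'$ are martingale differences, so $\mathbb EY'=0$ and $\mathbb EY'^2\le\mathbb E\sum g^2\le\mathbb EY$. It follows that $\mathbb EZ_{\mathcal G}^2\le10\,\mathbb EY$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\mathbb E\log(1+Z_{\mathcal G}/20)\ge\frac{\mathbb EY}{40}\ge\frac1{40}\,\mathbb E\sum g^2.$$

An invalid round with a good episode contributes at least $-1$ to (2). The expected number of such rounds is at most $1$. Taking expectations in (2) proves the theorem. ∎

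## B Proof of Lemma 5.1

In this appendix, "poly" means $\operatorname{poly}(D,M,\iota)$. The Hellinger distance $\mathsf h$ is defined in Appendix F.

### B.1 Policy elimination

Start with the set $\Pi$ of all policies. Run phases with accuracies $\epsilon=1,\frac12,\dots,\epsilon_0$, using fresh data in each phase. Let $\hat p$ be the empirical model, arbitrary at unvisited triples. Write $\hat d^\pi$ and $\hat V_h^\pi$ for its occupancies and values. With visit counts $N(x)$, put
$$b(x)=\min\{2,CS\iota/N(x)\},\qquad U(\pi)=\langle d^\pi,b\rangle,\qquad\hat U(\pi)=\langle\hat d^\pi,b\rangle.$$
In each episode, play a maximizer of $\hat U$ over $\Pi$.

Bernstein's inequality, applied to each of the $2S$ outcomes, gives $\mathsf h^2(p(x),\hat p(x))\le b(x)$ throughout, with the required probability.

To compare the two trajectory laws of a policy $\pi$, use hybrids that draw the first $h$ outcomes from one model and the rest from the other. The triangle and Cauchy–Schwarz inequalities give
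$$\mathsf h^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le H\min\{U(\pi),\hat U(\pi)\}.\tag{3}$$
Applying (F3) to $\sum_hb(x_h)\le2H$ now shows that $U$ and $\hat U$ are within a factor $6H^2$ of each other.

The function $U$ is nonincreasing within a phase. After $K$ episodes, (F2) and a harmonic sum give
$$\max_{\Pi}U\le\frac{36H^4}{K}\sum_{k\le K}U_k(\pi_k)\le\frac{CH^4SD\iota^2}{K}.$$
Choose $K=\mathrm{poly}/\epsilon^2$ so that $U$ and $\hat U$ are at most $\epsilon^2/(16H^3)$ on $\Pi$. By (3), all values in $\Pi$ are then estimated to within $\epsilon/4$.

Keep the policies whose estimates are within $\epsilon/2$ of the best. The policy $\pi^*$ survives, and all survivors are $\epsilon$-optimal. The total regret is $\mathrm{poly}/\epsilon_0$. At the end, every $\pi\in\Pi$ satisfies
$$V^*-V^\pi\le\epsilon_0,\qquad\hat U(\pi)\le\epsilon_0^2,\qquad\mathsf h(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le\epsilon_0.\tag{4}$$

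### B.2 Linearization

Let $d_h^\pi(s)$ be the probability of state $s$ at step $h$. By (4), $|d_h^\pi(s)-\hat d_h^\pi(s)|\le\epsilon_0$. Switching to optimal play at step $h$ shows that $d_h^\pi(s)(V_h^*-V_h^\pi)(s)\le\epsilon_0$. Moreover, $d_h^\pi(s)V_h^\pi(s)$ is the expectation of a $[0,H]$-valued function of the trajectory. Therefore
$$\hat d_h^\pi(s)\,|V_h^*-V_h^\pi|(s)\le2H\epsilon_0,\qquad\hat d_h^\pi(s)\,|\hat V_h^\pi-V_h^\pi|(s)\le2H\epsilon_0.$$

Define $W_h(s)=\hat V_h^{\pi'}(s)$, where $\pi'\in\Pi$ maximizes $\hat d_h^{\pi'}(s)$, and put $W_{H+1}=0$. For any $\pi\in\Pi$, the difference $\psi_h=V_h^\pi-W_h$ then satisfies $\hat d_h^\pi|\psi_h|\le6H\epsilon_0$. Hence
$$\sum_x\hat d^\pi(x)\,\mathbb E_{\hat p(x)}\psi_{h+1}(s')^2\le6SH^3\epsilon_0.\tag{5}$$

Let $z=r+W_{h+1}(s')$ and $c^\pi=\hat V^\pi$. The simulation identity reads
$$V^\pi-c^\pi=\sum_x\hat d^\pi(x)\,(\mathbb E_{p(x)}-\mathbb E_{\hat p(x)})[z+\psi_{h+1}(s')].$$
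By (F4), (4), (5) and Cauchy–Schwarz, the terms involving $\psi$ total at most $2\epsilon_0\sqrt{6SH^3\epsilon_0}+H\epsilon_0^2$ in absolute value.

Let $\tau=16M^2H^6\epsilon_0^2$, and define
$$\phi^\pi=\hat d^\pi\,\mathbf 1\{\hat d^\pi\ge\tau\},\qquad\sigma(x)^2=1+2\operatorname{Var}_{\hat p(x)}z,\qquad y(x,o)=\frac{z-\mathbb E_{\hat p(x)}z}{\sigma(x)}.$$
Set $y(x,\cdot)=0$ wherever all $\phi^\pi(x)$ vanish. Truncation changes the linear expression by at most $DH\tau$. Thus some $\epsilon_0=T^{-1/3}/\mathrm{poly}$ makes the total linearization error at most $T^{-1/2}$. We also require $24SH^3\epsilon_0\le1/D$.

Now suppose $\phi^\pi(x)>0$. Then (4) gives $\mathsf h^2(p(x),\hat p(x))\le1/(16M^2H^6)$. This implies $|\theta(x)|\le\beta$ and, by (F3), $\operatorname{Var}_{p(x)}y\le1$. Inequality (F3) also gives $\hat d^\pi(x)\le2d^\pi(x)+2\epsilon_0^2$, so $\phi^\pi(x)\le4d^\pi(x)$.

Finally, let $v^\pi(x)=\operatorname{Var}_{p(x)}(r+V_{h+1}^\pi(s'))$. Another use of (F3) gives
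$$\sigma(x)^2\le2+8v^\pi(x)+4\,\mathbb E_{\hat p(x)}\psi_{h+1}^2.$$
Together with (5), this yields
$$\phi^\pi\sigma^2\le u^\pi:=32\,d^\pi(1+v^\pi)+1/D.$$
The law of total variance gives $\langle d^\pi,v^\pi\rangle\le H^2$, so $\|u^\pi\|_1\le65H^2$.

On arbitrary input the bounds on $y$ and $\sigma$ hold automatically. We reset $\phi^\pi$ to zero whenever $\langle\phi^\pi,\sigma^2\rangle>65H^2$. ∎

## C Proof of Theorem 5.2

A good agent's warm start depends only on its own episodes, so we may draw all good warm starts in advance. We condition on them and assume that they succeed. Failure contributes at most $1$ to the expected regret. Successful warm starts contribute at most $nM\operatorname{poly}(D,M,\iota)T^{1/3}$.

Let $t$ index the decisions of good agents, and let $\pi_t$ be the chosen policy. A run's length is independent of its policy and of the past, and has mean $O(\iota)$. The remaining expected regret is therefore at most
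$$C\iota\;\mathbb E\sum_t(V^*-V^{\pi_t}).\tag{6}$$
Decisions in invalid rounds add at most $H$ to the expectation in (6).

Write $\mathbb E_t$ for expectation just before decision $t$, and put $d_t=\mathbb E_td^{\pi_t}$. At that decision, define
$$\mu_1=\mathbb E_{q_1}[\lambda\phi],\quad\mu_2=\mathbb E_{q_2}[\lambda\bar\phi],\quad\mu_3=\mathbb E_{q_3}[\lambda\phi],\quad N^*=\max_{i\in\mathcal G}N_{\{i\}}.$$
Since $\phi^\pi\le4d^\pi$, each $\mu_k$ is at most $12d_t$. Each agent has at most one open run, so $\sum_xa(x)\le D+65n^2\le CD$.

### C.1 Growth of the counts

**Lemma C.1.** For every $x$,
$$\mathbb E\sum_t\frac{d_t(x)}{M+N_{\mathcal G}(x)}\le C\iota,\qquad\mathbb E\sum_t\frac{\mu_2(x)}{a(x)\,(M+N^*(x))}\le C\iota^2 .$$

*Proof.* At the $k$-th good visit to $x$ after the warm starts, we have $M+N_{\mathcal G}(x)\ge k$. A harmonic sum gives the first bound.

For the second, let $N_0=\lceil CM\iota\rceil$. Let $N$ range over $N_0,2N_0,4N_0,\dots$, up to the first value above $T$. An *$N$-run* is a run of a good agent for which $x$ is heavy and $\ell\phi^\pi(x)\ge8N$.

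Heaviness implies $\lceil8N/\phi^\pi(x)\rceil\le\ell_{\max}$. So a policy for which $x$ is heavy produces an $N$-run with probability at least $\phi^\pi(x)/(9N)$. Decision $t$ therefore opens an $N$-run with probability at least $\mu_2(x)/(27N)$.

Until the first $N$-run closes, all $N$-runs are open and belong to distinct agents. There are at most $n$ of them, and $a(x)\ge r$ when the $r$-th is opened. The sum of $1/a(x)$ over their openings is thus at most $1+\log n$. Taking expectations,
$$\mathbb E\sum_{t\text{ before an $N$-run closes}}\frac{\mu_2(x)}{a(x)}\le27N(1+\log n).$$

The $\ell$ episodes of an $N$-run visit $x$ a binomial number of times, with mean at least $2N$. The probability that some $N$-run closes with fewer than $N$ visits is at most $Te^{-N/4}\le1/T$. Outside this event, $N^*(x)\ge N$ from the round after the first closing, which is at most $M$ decisions later. Since $\mu_2/a\le1$,
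$$\mathbb E\sum_t\mathbf 1\{N^*(x)<N\}\frac{\mu_2(x)}{a(x)}\le27N(1+\log n)+M+1\le CN\iota.$$
To finish, sum over the $O(\iota)$ values of $N$, using
$$\frac1{M+N^*}\le\frac{\mathbf 1\{N^*<N_0\}}{M}+\sum_{N>N_0}\frac{2\cdot\mathbf 1\{N^*<N\}}{N}.\qquad∎$$

### C.2 Regret of one decision

Fix a decision of a good agent $j$ in a valid round. Write $g=g_{j,\mathcal G}$ and $\lambda=\lambda(\pi^*)$, and put
$$\mathcal E(\pi)=\langle\phi^\pi,\sigma|\theta-\hat\theta|\rangle.$$
Step 5 ensures $\mathbb E_t[\hat V(\hat\pi)-\hat V(\pi_t)]\le\Delta$. By definition, $\hat V(\hat\pi)-\hat V(\pi^*)=\Delta/\lambda-\Delta$. Lemma 5.1 and the AM–GM inequality give
$$\begin{aligned}\mathbb E_t[V^*-V^{\pi_t}]&\le4\Delta+\mathcal E(\pi^*)-\frac\Delta\lambda+\mathbb E_t\mathcal E(\pi_t)\\&\le5\Delta+\frac{\lambda\mathcal E(\pi^*)^2+\mathbb E_t\mathcal E(\pi_t)^2}{4\Delta}.\end{aligned}\tag{7}$$

Validity gives two error bounds. The first uses the pooled interval, and the second uses the good agent with the most data:
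$$|\theta-\hat\theta|\le|g|+2w(N_{\mathcal G}),\qquad|\theta-\hat\theta|\le\Big(\sum_{i\in\mathcal G}e_i^2\Big)^{1/2}+2w(N^*).\tag{8}$$
It also gives $e_i\le|g|$ for every $i\in\mathcal G$.

Write $\phi=\phi^{\pi^*}$ and $u=u^{\pi^*}$. Apply the first bound in (8) to the light triples of $\pi^*$ and the second to its heavy triples. This splits $\mathcal E(\pi^*)$ into four terms. Cauchy–Schwarz and (1) bound three of them:
$$\lambda\Big(\sum_{\rm light}\phi\sigma|g|\Big)^2\le D\sum_{\rm light}\phi\sigma^2\mu_1g^2\le\frac{DH^2}{n}\langle\mu_1,g^2\rangle,\tag{9}$$
$$\lambda\Big(\sum_{\rm light}\phi\sigma\,w(N_{\mathcal G})\Big)^2\le D\,\langle u,\mu_1w(N_{\mathcal G})^2\rangle,\tag{10}$$
$$\lambda\Big(\sum_{\rm heavy}\phi\sigma\,w(N^*)\Big)^2\le CD\,\Big\langle u,\frac{\mu_2}{a}\,w(N^*)^2\Big\rangle.\tag{11}$$
For the fourth, Cauchy–Schwarz and the choice of the audit policies give
$$\begin{aligned}\lambda\Big(\sum_{\rm heavy}\phi\sigma\Big(\sum_{i\in\mathcal G}e_i^2\Big)^{1/2}\Big)^2&\le65H^2\sum_{i\in\mathcal G}\lambda\langle\phi,e_i^2\rangle\\&\le65H^2\sum_{i\in\mathcal G}\lambda(\pi^i)\langle\phi^{\pi^i},e_i^2\rangle\le65H^2n\,\langle\mu_3,g^2\rangle.\end{aligned}\tag{12}$$
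For the policy actually played, the first bound in (8) gives
$$\mathbb E_t\mathcal E(\pi_t)^2\le CH^2\langle d_t,\,g^2+w(N_{\mathcal G})^2\rangle.\tag{13}$$

### C.3 Summing over decisions

By Theorem 3.2, $\mathbb E\sum_t\langle d_t,g^2\rangle\le Cn$, where the sum is over valid rounds. The expected sums of (9) and (12) are therefore $O(H^2D)$ and $O(H^2n^2)=O(H^2D)$.

The vector $u$ is the same for all decisions, and $\|u\|_1\le65H^2$. By Lemma C.1, the expected sums of (10), (11) and (13) are $O(H^2D\iota^3)$.

There are at most $T'$ decisions. Substituting into (7) and (6) proves the theorem. ∎

## D Proof of Theorem 5.3

For a good agent $j$, each map sends $j$ into $\chi_l(\mathcal B)$ with probability at most $1/20$. By a Chernoff bound, $\mathcal B$ is admissible except with probability $me^{-L/60}\le1/T$. This exception costs at most $H$. Condition on maps for which $\mathcal B$ is admissible.

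Call a request of agent $j$ *clean* if it is routed to a copy $l\in\mathcal C_{\mathcal B}(j)$. Copy $l$ faces an adversary as in Definition 4.1, with the fixed bad set $\chi_l(\mathcal B)$. Its good episodes are exactly its clean requests. Summing Theorem 5.2 over all groups and copies bounds the expected regret of clean requests by
$$\mathcal R=C\iota^{7/2}H\sqrt{QDT}+f\cdot\operatorname{poly}(D,M,\iota)T^{1/3}.$$
Note that $QD\le D+20f\sqrt D$.

By Markov's inequality, at most $0.2L$ copies are unpopular for any request. So each $p_B$ is uniform on at least $0.7L$ copies. Every popular copy has $\bar p(l)\ge1/(2L)$. Hence $0\le\rho_{B,e}\le3$.

The update preserves $\sum_Bv(B)$ for every report, because $\mathbb E_\nu\rho_{B,e}=1$. There are at most $e^{f\iota}$ admissible sets. Write $\rho_e=\rho_{\mathcal B,e}$, and let $Z=\sum_e(\rho_e-1)R_e$, summed over the good requests of a round. Then
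$$\sum_{\text{rounds}}\log(1+\eta Z)\le f\iota.\tag{14}$$

Put $\gamma_e=(V^*-V^{\pi_e})/H$. In a round with $k$ good requests,
$$Z=\frac{V^*}{H}\sum_e(\rho_e-1)+\sum_e(\rho_e-1)\Big(R_e-\frac{V^{\pi_e}}{H}\Big)+\sum_e(1-\rho_e)\gamma_e.$$
The first two terms each have mean zero and second moment at most $4k$. The square of the third is at most $4M\sum_e\gamma_e$. Since $\rho_e=0$ unless $e$ is clean, the third term is at least $\sum_e\gamma_e-3\sum_{\rm clean}\gamma_e$.

Apply $\log(1+z)\ge z-z^2$ in (14), take expectations, and use $12\eta M\le1/2$. This gives
$$\mathbb E[\operatorname{Regret}]\le6\mathcal R+2H\Big(\frac{f\iota}{\eta}+24\eta T\Big)\le6\mathcal R+CH\big(\sqrt{f\iota T}+Mf\iota\big).\qquad∎$$

## E Proofs of the Lower Bounds

### E.1 Embedding a contextual bandit

Choose powers of two $S_0\in(S/8,S/4]$ and $H_0\in(H/6,H/3]$. Factor them as $S_0=S_1S_2$ and $H_0=H_1H_2$. The MDP has a start state, a binary tree with $S_0$ leaves, and two absorbing states called *win* and *lose*.

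The process waits at the start state and enters the root at step $2+iH_2$, with $i$ uniform in $\{0,\dots,H_1-1\}$. The first $\log_2S_1$ moves down the tree are uniformly random. The policy chooses the remaining moves.

At the leaf, the agent has a window of $H_2$ steps. Action 1 waits, and every other action is a *pull*. Waiting through the whole window counts as one further pull, common to the reachable leaves. A pull leads to *win* or *lose* by a coin toss whose bias we may choose. All pulls finish by step $H/2$. The only reward is $1$ per step in *win*, at steps $h>H/2$.

This is a contextual bandit with $k=S_1H_1$ equally likely contexts and $b=S_2H_2(A-1)+1$ arms per context. We have $kb\ge D/96$, and $k$ can be any power of two up to $S_0H_0$.

In instance $\vartheta$, one *planted* arm $\vartheta(s)$ in each context $s$ wins with probability $(1+\epsilon)/2$. All other arms win with probability $1/2$, and each pull of such an arm costs at least $\epsilon H/4$.

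### E.2 Proof of Theorem 6.1

For $k=1$, Auer et al. (2002, Theorem 5.1 and its proof) show that these $b$-armed instances, with a suitable $\epsilon$, force regret $c\sqrt{bT}$ per unit of reward when $T\ge b$. This gives the term $cH\sqrt{DT}$ with a single good agent.

For the second term, let $k$ be the largest power of two not exceeding $\min\{S_0H_0,\sqrt{S_0H_0(A-1)}\}$. Then $b\ge\max\{k,2\}$ and $k\ge c\min\{SH,\sqrt D\}$. Schedule $f$ agents cyclically, for $K=\lfloor T/f\rfloor$ episodes each. Draw $\vartheta$ uniformly, and make each of these agents bad independently with probability $1/4$. Set
$$\epsilon=\frac{c}{\log(2f)}\sqrt{k/K}\le0.1.$$

**The attack.** Let $\Lambda_j$ be the product, over the planted pulls reported by agent $j$, of $1+\epsilon$ for a win and $1-\epsilon$ for a loss. A bad agent simulates its episodes faithfully, except on planted pulls. There it reports a win or a loss with respective probabilities
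$$\frac12\cdot\frac{4-3\Lambda_j(1\pm\epsilon)}{4-3\Lambda_j}.$$
These are valid probabilities while $\Lambda_j\in[0.8,1.2]$. Once $\Lambda_j$ leaves this interval, the agent uses fair coins.

Let $\mathbb P_0$ be the law in which all coins are fair and $\vartheta$ is independent of the transcript. Let $\mathcal F$ be the event that no $\Lambda_j$ ever leaves $[0.8,1.2]$.

On $\mathcal F$, a good agent contributes the factor $\Lambda_j$ to the density of the transcript with respect to $\mathbb P_0$. A bad agent contributes $4-3\Lambda_j$. These factors average to one:
$$\tfrac34\Lambda_j+\tfrac14(4-3\Lambda_j)=1.$$
So on $\mathcal F$, the density of the transcript jointly with the event that $j$ is good equals $\frac34\Lambda_j\ge0.6$. If $N_j$ counts the planted pulls of agent $j$, then
$$\mathbb E[\operatorname{Regret}]\ge0.6\cdot\frac{\epsilon H}{4}\;\mathbb E_0\Big[\mathbf 1_{\mathcal F}\sum_j(K-N_j)\Big].\tag{15}$$

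**The event $\mathcal F$ is likely.** Under $\mathbb P_0$, each of the following steps fails with probability at most $0.05$.

1. Every agent sees every context at most $2K/k$ times, by a Chernoff bound.
2. Given such a transcript, $N_j$ is a sum over contexts of independent variables in $[0,2K/k]$, with total mean $K/b\le K/k$. Chernoff and union bounds give $N_j\le\bar N:=CK\log(2f)/k$ for all $j$.
3. Given $\vartheta$, each agent's coins on planted pulls are independent and fair. Our choice of $\epsilon$ makes $\epsilon\sqrt{\bar N\log(2f)}$ a small constant. Hoeffding's maximal inequality then keeps every $\Lambda_j$ in $[0.8,1.2]$ during its first $\bar N$ planted pulls.

Thus $\mathbb P_0(\mathcal F)\ge0.85$. Also $\mathbb E_0N_j=K/b\le K/2$. The right side of (15) is therefore at least
$$c\,\epsilon HfK\ge\frac{cH\sqrt{fkT}}{\log(2f)}.$$
Some fixed pair $(\vartheta,\mathcal B)$ attains this average. Taking the worse of the two constructions proves the theorem. ∎

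### E.3 Proof of Theorem 6.2

Use the same schedule and attack with $k=1$, so that $b\ge\max\{33,D/96\}$. Put $\bar N=\lceil8K/b\rceil$ and $\epsilon=c/\sqrt{\bar N}$. As soon as $N_j$ reaches $\bar N$ or $\Lambda_j$ leaves $[0.8,1.2]$, corrupt agent $j$ and let it report fair coins from then on.

The transcript now has law exactly $\mathbb P_0$. By Markov's inequality and the maximal inequality, agent $j$ triggers this rule with probability at most $\frac18+\frac18$. If it never does, then $N_j\le K/4$, and it was good throughout with conditional probability at least $0.6$. The expected regret of the agents that are never corrupted is thus at least $c\,\epsilon HfK\ge cH\sqrt{fDT}$. ∎

## F Useful Inequalities

**Martingales.** We use two standard consequences of Freedman's inequality (Freedman, 1975). Each holds with probability at least $1-2e^{-t}$. For martingale differences $\xi_i$ bounded by $R$, with conditional variances at most $1$,
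$$\Big|\sum_{i\le N}\xi_i\Big|\le C(\sqrt{Nt}+Rt).\tag{F1}$$
For adapted variables $\xi_i\in[0,R]$,
$$\sum_{i\le N}\mathbb E[\xi_i\mid\text{past}]\le2\sum_{i\le N}\xi_i+CRt.\tag{F2}$$

**Hellinger distance.** Let $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. The total variation distance is at most $\mathsf h$. The identity $P-P'=2\sqrt{P'}(\sqrt P-\sqrt{P'})+(\sqrt P-\sqrt{P'})^2$ gives
$$\mathbb E_P\varphi\le2\,\mathbb E_{P'}\varphi+2\|\varphi\|_\infty\mathsf h^2\qquad(\varphi\ge0),\tag{F3}$$
$$|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|\le2\mathsf h\sqrt{\mathbb E_{P'}\varphi^2}+\|\varphi\|_\infty\mathsf h^2.\tag{F4}$$

**Designs.** Discard the coordinates on which every $z^\pi$ vanishes. Maximize $\sum_xa(x)\log\mathbb E_qz^\pi(x)$ over $q$. At a maximizer, the derivative towards the point mass at any policy $\pi$ is nonpositive. This gives (1).
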